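\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Fair Densities for Black-Box Learners:\\ Existence, and the Near-Optimality of Equal Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fair a learner can be made by changing only its training distribution. Suppose there are $m$ groups and $N\le m$ downstream learners, each with average loss at most $\eps$ on whichever mixture of the groups it is trained on. Equal representation bounds the expected loss of every group by $m\eps$. We show that some mixture with representation rate at least $\rho$ always achieves $((1-\rho)N+\rho m)\eps$, and that this factor is exact. For one learner and unrestricted weights, the number of groups therefore costs nothing. Our main result is that such a distribution cannot be found efficiently. With $q$ black-box training runs, the best achievable factor is $\rho m+\min\{m,\,N+Nm/\log q\}$, up to a factor $O(\log m)$. Even for one learner, polynomially many runs improve on equal representation by at most $O(\log^2m)$, and relabeling or synthesizing data does not help. The proof amplifies the query hardness of Brouwer fixed points to a nearly linear approximation factor at polynomial precision.
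\end{abstract}

\section{Introduction}

Many unfair models owe their behaviour to their training data, and the party that supplies the data often has no control over the learner. Pre-processing methods therefore replace the data by a corrected density \cite{calmon,celis,soen}. Two criteria usually guide the correction: (1) the \emph{representation rate}, which balances the sizes of the groups; and (2) the \emph{statistical rate}, which balances their positive labels. Soen, Husain and Nock \cite{soen} control both by boosting an exponential family.

These are guarantees about data. Their purpose is to obtain fair models, and Soen et al.\ single out the passage from one to the other as a question. Their experiments show that it can fail: on the Dutch census, a density with statistical rate $0.89$ trains a classifier with statistical rate $0.28$. They advise monitoring downstream performance while the density is built. This leaves two problems. Does a density that makes a given learner fair always exist? If so, can it be found by training the learner, inspecting the result and adjusting the data?

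\paragraph{Our Contributions}
The answers are yes and no, and we quantify both. We assume only that each learner does well on average on its own training mixture. One mixture then serves every group, with an exact dependence on the representation rate and the number of learners (Theorem~\ref{thm:exist}). As a consequence, any agnostic learner can be made to meet a statistical rate on the real data, with nearly optimal error, through its training density alone (Corollary~\ref{cor:sr}). Our main result is a lower bound for finding such a density (Theorem~\ref{thm:hard}). It applies to every black-box pre-processor, and it matches a simple search (Theorem~\ref{thm:search}) up to logarithms for all budgets of at least $m$ runs (Corollary~\ref{cor:law}). This gives the representation rate a downstream justification: balanced data can be $m$ times worse than the best data, yet its guarantee is nearly the best that polynomially many runs can secure.

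\paragraph{Related Work}
Fairness with a black-box learner is well understood when trained models may be \emph{combined}. Reweighting schemes then produce a vote or a lottery over models that serves all groups \cite{agarwal,blum17,chen,okoroafor}. Derandomizing such a lottery can be computationally hard \cite{larsen}. Our problem is different, since the learner is run unchanged on one distribution. A single weighting has been studied under convexity \cite{abernethy,martinez} or parametric learning curves \cite{rolf}, and is optimized heuristically at scale \cite{xie}. Plain balancing is known to be competitive in experiments \cite{idrissi}. We know of no earlier characterization for arbitrary learners.

Our existence proof is an equilibrium argument. With one learner and unrestricted weights it reduces to the lemma of Gale \cite{gale}, a case of Ky Fan's inequality \cite{fan}. Fixed points have also been used for data contributions in federated learning \cite{blum21}. Our lower bound starts from the query hardness of Brouwer fixed points \cite{hpv,babichenko}. The closest amplifications are by Rubinstein \cite{rubinstein}, for constant error in the normalized Euclidean norm, and by Gao et al.\ \cite{gao}, who prove hardness of finding three colours in a Sperner colouring of fixed dimension and exponential precision. We need a nearly linear approximation factor together with polynomial precision, because a learner sees the mixture only through a sample.

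\section{Setting and Motivation}

Let $P$ be a distribution of triples $(x,y,s)$, with a label $y\in\{0,1\}$ and a group $s\in[m]$, $m\ge2$. Write $P_s$ for its conditional on group $s$. For $\lambda$ in the simplex $\Delta_m$, let $Q_\lambda=\sum_s\lambda_sP_s$. We write $\|\cdot\|$ for the sup norm and $\clip$ for the projection onto $[0,1]$. Proofs are in the Appendix.

\begin{definition}[\cite{celis,soen}]
A distribution $Q$ with group marginal $\lambda$ has \textbf{representation rate} $\RR(Q)=\min_s\lambda_s/\max_s\lambda_s$.
\end{definition}

A \emph{learner} is a possibly randomized map from $n$ records to a model. There are $N\le m$ learners $A_1,\dots,A_N$, which represent the possible downstream uses. A model of $A_j$ has a loss in $[0,1]$ on each group, for instance its error under $P_s$. Let $F_{j,s}(Q)$ be the expected loss on group $s$ when $A_j$ is trained on $n$ independent draws from $Q$.

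\begin{definition}
The learners are \textbf{$\eps$-accurate}, for $\eps>0$, if
\begin{equation}\label{eq:acc}
\sum_s\lambda_sF_{j,s}(Q_\lambda)\le\eps\qquad\text{for all }\lambda\in\Delta_m,\ j\in[N].
\end{equation}
A distribution $Q$ is \textbf{$C$-fair} for them if $F_{j,s}(Q)\le C\eps$ for all $j$ and $s$.
\end{definition}

Condition \eqref{eq:acc} is what a distribution-free risk bound provides. For an agnostic learner, it holds with $\eps$ equal to the best worst-group error in its class plus its excess risk. It implies at once that the uniform mixture is $m$-fair.

\begin{definition}
A \textbf{pre-processor} is a randomized procedure that knows $P$ and $\eps$ and has unlimited computation. In one \textbf{training run} it submits any $n$ records to a learner, receives the model, and may evaluate it exactly. It finally outputs a distribution $Q$ on triples $(x,y,s)$.
\end{definition}

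Neither the submitted records nor $Q$ need come from a mixture. Reweighting within groups, relabeling and synthetic data are all permitted.

\subsection{Why a Single Density?}

A curator who publishes data cannot make its users form an ensemble. The curator could choose the density by lottery, but every density in the lottery might reliably harm some group. A single $C$-fair density rules this out. For stable learners it also controls the model actually trained. If the learners are deterministic and one record changes each loss by at most $\eta$, McDiarmid's inequality bounds all realized losses by $C\eps+\eta\sqrt{n\log(Nm/\delta)/2}$ with probability at least $1-\delta$.

\section{Fair Densities for Downstream Learners}

\subsection{Fairness Guarantees}

Split the groups into blocks of size at most $b$, and call a mixture \emph{blockwise} if its weights are constant on each block. For $b=1$ this is no restriction.

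\begin{theorem}\label{thm:exist}
For any $\eps$-accurate learners and any $\rho\in[0,1]$, some blockwise mixture with representation rate at least $\rho$ is $C$-fair, where
\[
C=(1-\rho)\,bN+\rho m .
\]
For $b=1$ and any $m,N,\rho$, no smaller factor holds for all instances.
\end{theorem}

For $\rho=0$ and $b=1$, the number of groups is replaced by the number of downstream uses. With one use, the worst group inherits the average guarantee $\eps$. Once there are as many uses as groups, equal representation is optimal.

The same result handles the statistical rate of predictions. Let $\mathcal H$ be a class of classifiers containing the constant $1$. Let $\mathrm{OPT}_\tau$ be the least error under $P$ of a lottery over $\mathcal H$ whose acceptance rates satisfy $a_s\ge\tau a_{s'}$ for all $s,s'$; assume it is attained.

\begin{corollary}\label{cor:sr}
Let $\tau\in(0,1)$. Suppose a learner has expected excess error at most $\eps\le(1-\tau)/2$ over $\mathcal H$ on every training distribution. Then there is a distribution $Q$ such that the model trained on $Q$ and evaluated on $P$ satisfies
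\[
\E a_s\ge\tau\,\E a_{s'}\quad\text{for all }s,s',\qquad
\E[\mathrm{error}]\le\mathrm{OPT}_\tau+\eps+\frac{2\eps}{1-\tau}.
\]
\end{corollary}

The learner need not see the sensitive attribute, and the bound involves neither the number of groups nor their sizes.

\subsection{Searching for $Q$}

Use $K=\lceil m/b\rceil$ blocks and put $\rho'=\max\{\rho,1/m\}$. The following procedure tries all block weights on a grid.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Algorithm 1} (block search)
\begin{enumerate}
\item Let $\Gamma$ be the set of blockwise mixtures whose unnormalized group weights lie in $\{\rho'e^{i/(2n)}:i=0,1,\dots\}\cap[\rho',1]$.
\item Train each learner $T=\lceil 6\eps^{-1}\log(3Nm|\Gamma|)\rceil$ times on each $Q\in\Gamma$. Average the losses to get $\widehat F_{j,s}(Q)$.
\item Return a $Q\in\Gamma$ minimizing $\max_{j,s}\widehat F_{j,s}(Q)$.
\end{enumerate}
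\end{minipage}}
\end{center}

\begin{theorem}\label{thm:search}
Algorithm 1 makes at most $NT(1+2n\log m)^K$ training runs. Its output has representation rate at least $\rho$, and is $6(bN+\rho m+1)$-fair with probability at least $2/3$.
\end{theorem}

For one learner and small $\rho$, improving on equal representation by a factor of order $K$ thus takes a number of runs exponential in $K$. One might expect boosting to do much better, by raising the weights of the groups that currently suffer. We show next that no method does.

\subsection{Limits on Convergence}

We modify an arbitrary learner $A_0$ very slightly. The modified learner $A_j$ trains the model of $A_0$, and then overrides its prediction on group $s$ by $0$ with probability $r_{j,s}$. These rejection probabilities depend only on the group counts in the training set.

\begin{theorem}\label{thm:hard}
There are an integer $a$ and a constant $c>0$ with the following property. Let $D$ be an integer with $a\log^2m\le D\le m/12$, let $n\ge m^a$, and fix $P$ and $A_0$. For every pre-processor making at most $e^{cD/\log m}$ training runs, there are modified learners $A_1,\dots,A_N$ such that:
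\begin{enumerate}
\item[(i)] For every training distribution, with group marginal $\lambda$, and every $j$,
\[
\sum_s\lambda_s\,\E r_{j,s}\le 7\lceil D/N\rceil/m .
\]
\item[(ii)] On some mixture with representation rate at least $1/12$, all $r_{j,s}$ vanish with probability at least $1-1/m$.
\item[(iii)] With probability at least $1/2$, the pre-processor outputs a $Q$ for which some fixed pair $(j,s)$ has $r_{j,s}=1$ with probability at least $1-1/m$ over the training set drawn from $Q$.
\end{enumerate}
\end{theorem}

Each learner agrees with $A_0$ on nearly all of its training distribution when $D/N\ll m$, and a moderate reweighting removes the modification. Yet on the density that the pre-processor finds, the same group is rejected entirely in almost every training run.

Let $C^*(m,N,\rho,q)$ be the infimum of the factors $C$ for which some pre-processor with $q$ runs returns, with probability at least $2/3$, a $C$-fair distribution of representation rate at least $\rho$. It must do so on every $\eps$-accurate instance of polynomial size, which we take to mean $n\le m^a$ and $\eps\ge1/(m^a+1)$.

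\begin{corollary}\label{cor:law}
For all $N\le m$, $\rho\in[0,1]$ and $q\ge m$, up to absolute constant factors,
\[
\rho m+\min\Big\{m,\,N+\frac{Nm}{\log m\,\log q}\Big\}
\ \lesssim\ C^*\ \lesssim\
\rho m+\min\Big\{m,\,N+\frac{Nm\log m}{\log q}\Big\}.
\]
\end{corollary}

Table~\ref{tab} lists the consequences for one learner. The lower bound also holds for exact empirical risk minimizers (Remark~\ref{rem:erm}).

\begin{table}[h]
\centering
\caption{Worst-group loss in units of $\eps$, for $N=1$ and $\rho=0$.}\label{tab}
\begin{tabular}{lll}
\toprule
Method & Training runs & Factor\\
\midrule
Equal representation & none & $m$\\
Best pre-processor & $\mathrm{poly}(m)$ & $\Omega(m/\log^2m)$\\
Best pre-processor & $e^{\widetilde\Theta(K)}$, $K\le m$ & $\widetilde\Theta(m/K)$\\
Best density & unlimited & $1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Mollifier and Fixed Point Interpretation}

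The densities with $\RR\ge\rho$ form the representation-rate mollifier of \cite{soen}, of size $\log(1/\rho)$, around a balanced density. Theorem~\ref{thm:exist} gives the downstream value of this size. For one learner, size $\log m$ already suffices to contain a $2$-fair density. Theorem~\ref{thm:hard} shows that a good element can be hidden in a mollifier of constant size.

The reason is that a fair density is an equilibrium. If weights are read as prices and losses as demands, then \eqref{eq:acc} is a budget constraint, and $C$-fairness says that no demand exceeds $C$ times the supply. We use the following known result on equilibria, rescaled to $[-1,1]^k$.

\begin{theorem}[\cite{babichenko}, extending \cite{hpv} to randomized algorithms]\label{thm:base}
There are constants $\beta\ge1$, $\kappa\in(0,1/3]$, $c_0>0$ and $k_0$ such that the following holds for $k\ge k_0$. Every randomized algorithm making fewer than $e^{c_0k}$ value queries fails with probability at least $1/2$, on some $f:[-1,1]^k\to[-1,1]^k$ that is $\beta$-Lipschitz in the sup norm, to find $u$ with $\|f(u)-u\|\le7\kappa$.
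\end{theorem}

Call such a $u$ a \emph{solution}. A hard learner must select an under-represented group to harm. Selecting the smallest group in the sample is not enough, because at the uniform mixture sampling noise spreads the harm evenly. The selection must be stable under this noise, and it must never hesitate among many groups at a point that the pre-processor can find. Our main technical result provides such a selection.

\begin{theorem}\label{thm:select}
There is a constant $c_1$ such that, for integers $k\ge1$ and $D$ with $c_1k\log m\le D\le m/12$, every $f$ as above determines functions $y_{i,s}:\Delta_m\to[0,1]$, $i\in[D]$, $s\in[m]$, with these properties.
\begin{enumerate}
\item[(a)] They are $\Lambda$-Lipschitz in the sup norm, where $\Lambda=m^{O(1)}$.
\item[(b)] For each $i$ and $\lambda$, at most one $s$ has $y_{i,s}(\lambda)>0$, and that $s$ has $\lambda_s<6/m$.
\item[(c)] Given $\lambda$, a procedure with $O(\log m)$ queries to $f$ either finds a solution, or returns all values $y_{i,s}(\lambda)$. In the second case at least one value equals $1$.
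\end{enumerate}
\end{theorem}

The proof has two parts. We first attach at most $D$ groups to each point of a $k$-dimensional cube. For every $\lambda$, the points whose groups are all over-represented lie near a list of at most $m^2$ locations. We then choose a point that avoids this moving list. A map without fixed points would avoid one location, by sending $u$ to $f(u)$. To avoid many, we apply $f$ to their weighted mean and zoom in on the answer. Each zoom discards a constant fraction of the list and costs a constant factor in precision, so the total cost is polynomial.

\section{Limitations and Conclusion}

Data alone can make a learner with a distribution-free guarantee fair. Without further knowledge of the learner, however, a feasible search for that data guarantees little more than equal representation. We note three limitations.

Firstly, the guarantees concern expectations over the training set. Statements about one trained model need stability, as in Section 2.1.

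Secondly, the lower bound is for the worst case and for black-box access. It does not say that common learners behave like ours. It says that any substantially better guarantee must use more than a risk bound, such as convexity or control of the training procedure. We prove nothing about pre-processors that can read the learner's code.

Lastly, the two sides of Corollary~\ref{cor:law} differ by up to a factor of order $\log^2m$, and we do not know which is closer to the truth.

\newpage
\appendix
\begin{center}\Huge Appendix\end{center}

\section*{Table of contents}
Appendix~\ref{A}: Proof of Theorem~\ref{thm:exist}\\
Appendix~\ref{B}: Proof of Corollary~\ref{cor:sr}\\
Appendix~\ref{C}: Proof of Theorem~\ref{thm:search}\\
Appendix~\ref{D}: Proof of Theorem~\ref{thm:hard} (from Theorem~\ref{thm:select})\\
Appendix~\ref{E}: Proof of Corollary~\ref{cor:law}\\
Appendix~\ref{F}: Proof of Theorem~\ref{thm:select}

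\section{Proof of Theorem~\ref{thm:exist}}\label{A}

\subsection{Existence}

Each $F_{j,s}(Q_\lambda)$ is a polynomial in $\lambda$, as one sees by conditioning on the groups of the $n$ records. In particular it is continuous.

Assume $\rho>0$. Give each block $B$ a weight $u_B\in[\rho,1]$. Put $U=\sum_B|B|u_B$, and $\lambda_s=u_B/U$ for $s\in B$. Then $\RR(Q_\lambda)\ge\rho$. Let $G_B=\max_{j,\,s\in B}F_{j,s}(Q_\lambda)$. The map that replaces each $u_B$ by the projection of $u_B+G_B-C\eps$ onto $[\rho,1]$ is continuous, so it has a fixed point by Brouwer's theorem. At that point,
\[
G_B>C\eps\ \Rightarrow\ u_B=1,\qquad u_B>\rho\ \Rightarrow\ G_B\ge C\eps .
\]
Suppose some $F_{j,s}>C\eps$. Then $\lambda_s=1/U$, and \eqref{eq:acc} gives $U>C$.

Let $\mathcal T$ be the set of blocks with $u_B>\rho$. Each contains a group with loss at least $C\eps$ for some learner. Summing \eqref{eq:acc} over the learners gives $\sum_{B\in\mathcal T}u_B\le NU/C$. Since $u_B-\rho\le(1-\rho)u_B$,
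\[
U=\rho m+\sum_{B\in\mathcal T}|B|(u_B-\rho)
\le\rho m+(1-\rho)bN\frac UC
<\frac UC\big(\rho m+(1-\rho)bN\big)=U .
\]
This is a contradiction, so $Q_\lambda$ is $C$-fair. The case $\rho=0$ follows by letting $\rho\downarrow0$ and passing to a convergent subsequence. The argument applies to mixtures of any finite list of distributions.

\subsection{Optimality}

Let all labels be $1$. Let $A_j$ accept every group except $j$, and reject group $j$ with probability $1/(n_j+1)$, where $n_j$ is the number of training records from that group. For any $Q$ with group marginal $\lambda$, and $\eps=1/(n+1)$,
\[
F_{j,j}(Q)=\E\frac1{n_j+1}=\eps\sum_{i=0}^n(1-\lambda_j)^i .
\]
Hence $\lambda_jF_{j,j}\le\eps$, and the learners are $\eps$-accurate.

Let $C_0=N+\rho(m-N)$ and $\mu=\min_{j\le N}\lambda_j$. If $\RR(Q)\ge\rho$, then $1\ge N\mu+(m-N)\rho\mu$, so $\mu\le1/C_0$. Therefore
\begin{equation}\label{eq:tight}
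\max_jF_{j,j}(Q)\ge C_0\eps\,\big(1-(1-1/C_0)^{n+1}\big).
\end{equation}
The last factor tends to $1$ as $n\to\infty$. \qed

\section{Proof of Corollary~\ref{cor:sr}}\label{B}

Let $h$ be the optimal lottery, replaced by the constant $1$ with probability $\theta=2\eps/(1-\tau)$. Its error is at most $\mathrm{OPT}_\tau+\theta$, and $a_s(h)-\tau a_{s'}(h)\ge2\eps$.

Define $P_{s,s'}$ as follows. With probability $1/(1+\tau)$, draw from $P_s$ and set the label to $1$. Otherwise draw from $P_{s'}$ and set the label to $0$. The error of a classifier under $P_{s,s'}$ is $(1-a_s+\tau a_{s'})/(1+\tau)$.

Take as components $P$ and all the $P_{s,s'}$. On component $i$, give a model $g$ the loss
\[
\tfrac12\big(1+\mathrm{err}_i(g)-\mathrm{err}_i(h)\big)\in[0,1].
\]
The excess error assumption gives \eqref{eq:acc} with $(1+\eps)/2$ in place of $\eps$. Apply Theorem~\ref{thm:exist} with $N=b=1$ and $\rho=0$. On the resulting mixture, $\E\,\mathrm{err}_i(g)\le\mathrm{err}_i(h)+\eps$ for every $i$. The component $P$ gives the error bound. The component $P_{s,s'}$ gives
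\[
\E a_s-\tau\,\E a_{s'}\ge2\eps-(1+\tau)\eps\ge0.\qquad\qed
\]

\section{Proof of Theorem~\ref{thm:search}}\label{C}

The number of runs and the representation rate follow from the definition of $\Gamma$. Let $x=(bN+\rho m+1)\eps\ge\eps$. Appendix~\ref{A}, applied with $\rho'$, gives weights $u\in[\rho',1]^K$ whose expected losses are all at most $x$.

Round $u$ down to the grid. Each $\lambda_s$ grows by a factor at most $e^{1/(2n)}$, so the probability of any event concerning $n$ records grows by at most $e^{1/2}$. Thus some $Q\in\Gamma$ has all expected losses at most $2x$.

By the multiplicative Chernoff bounds, a mean of at most $2x$ is estimated above $3x$ with probability at most $e^{-Tx/6}$. A mean above $6x$ is estimated at or below $3x$ with probability at most $e^{-3Tx/4}$. There are $Nm|\Gamma|$ estimates, so with probability at least $2/3$ neither error occurs. The output then has all expected losses at most $6x$. \qed

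\section{Proof of Theorem~\ref{thm:hard}}\label{D}

Let $k=\lfloor D/(c_1\log m)\rfloor$. For $f$ as in Theorem~\ref{thm:base}, take the functions $y_{i,s}$ of Theorem~\ref{thm:select}. Split $[D]$ into sets $I_1,\dots,I_N$ of size at most $\lceil D/N\rceil$. On a training set with group frequencies $\hat\lambda$, define
\[
r_{j,s}=\clip\Big(3\max_{i\in I_j}y_{i,s}(\hat\lambda)-1\Big),
\]
where an empty maximum is $0$.

If the records are drawn from a distribution with group marginal $\lambda$, then $\E\|\hat\lambda-\lambda\|^2\le\sum_s\lambda_s/n=1/n$. Take $a$ so large that $n\ge\max\{m^2,36m\Lambda^2\}$. By (a) and Markov's inequality, with probability at least $1-1/m$,
\begin{equation}\label{eq:conc}
|y_{i,s}(\hat\lambda)-y_{i,s}(\lambda)|\le1/6\qquad\text{for all }i,s .
\end{equation}

\paragraph{Part (i).}
By (b), at most $\lceil D/N\rceil$ groups have $r_{j,s}>0$. Each of them has $\lambda_s\le6/m+\|\hat\lambda-\lambda\|$. The claim follows from $\E\|\hat\lambda-\lambda\|\le1/m$.

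\paragraph{Part (ii).}
Write $y_s=\max_iy_{i,s}$. For $u\in[1/12,1]^m$, put $\lambda=u/\sum_su_s$. Brouwer's theorem gives a $u$ with
\[
u_s=\tfrac1{12}+\tfrac{11}{12}\clip\big(6y_s(\lambda)\big)\qquad\text{for all }s .
\]
At most $D$ of the $y_s(\lambda)$ are nonzero, so $\sum_su_s\le m/12+D\le m/6$. If $y_s(\lambda)\ge1/6$, then $u_s=1$ and $\lambda_s\ge6/m$, contrary to (b). Hence all $y_s(\lambda)<1/6$, and on the event \eqref{eq:conc} every $r_{j,s}$ is $0$.

\paragraph{Part (iii).}
Simulate the pre-processor with query access to $f$. For each training run, apply procedure (c) to the frequencies of the submitted records. If it finds a solution, stop. Otherwise it supplies the $r_{j,s}$, and the run can be answered exactly. At the end, apply (c) to the group marginal $\lambda$ of the output.

The simulation makes $O(e^{cD/\log m}\log m)$ queries. Take $c=c_0/(4c_1)$ and $a$ large. Since $D\ge a\log^2m$, we have $k\ge k_0$ and the number of queries is below $e^{c_0k}$. By Theorem~\ref{thm:base}, there is an $f$ for which no solution is found with probability at least $1/2$. Fix this $f$. On that event the simulation is faithful, and $y_{i,s}(\lambda)=1$ for some $i,s$. Let $j$ be such that $i\in I_j$. On the event \eqref{eq:conc}, $y_{i,s}(\hat\lambda)\ge5/6$, so $r_{j,s}=1$. \qed

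\section{Proof of Corollary~\ref{cor:law}}\label{E}

\subsection{Upper Bound}

The uniform mixture gives $C^*\le m$. On instances of polynomial size, Algorithm 1 with at most $K$ blocks makes at most $m^{c_2K}$ runs, for a constant $c_2$. Let $K=\min\{m,\lfloor\log q/(c_2\log m)\rfloor\}$. If $K=0$, the claimed bound is of order $m$ and there is nothing more to prove. Otherwise apply Theorem~\ref{thm:search} with $b=\lceil m/K\rceil=O(1+m\log m/\log q)$.

\subsection{Lower Bound}

Inequality \eqref{eq:tight} with $n=m$ gives $C^*\ge(1-1/e)C_0\ge(1-1/e)\max\{N,\rho m\}$.

Next let $D=\lceil\max\{a,1/c\}\log m\log q\rceil$. If $D>m/12$, then $Nm/(\log m\log q)=O(N)$ and we are done. Otherwise apply Theorem~\ref{thm:hard} with $n=m^a$, all labels equal to $1$, and $A_0$ returning the constant $1$. The error of $A_j$ on group $s$ is $r_{j,s}$. By (i), the learners are $\eps$-accurate for $\eps=7\lceil D/N\rceil/m$. By (iii), with probability at least $1/2$ the output has some expected loss at least $1/2$. Thus
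\[
C^*\ge\frac1{2\eps}\ge\frac1{28}\min\Big\{m,\frac{Nm}D\Big\}.
\]
Taking the largest of the bounds proves the claim. \qed

\begin{remark}\label{rem:erm}
The last instance can be realized by tie-breaking alone. Let each group be uniform on its own $12n/m$ points. Let $\mathcal H$ consist of the classifiers that reject at most $6n\lceil D/N\rceil/m$ points. Let $A_j$ reject $\lfloor6nr_{j,s}/m\rfloor$ points of group $s$ that are absent from its training set. Enough such points exist by (b). On correctly labeled data, $A_j$ is then an exact empirical risk minimizer over $\mathcal H$. Its loss is at most $r_{j,s}/2$, with equality when $r_{j,s}=1$, so the bound changes only by a constant factor. The instance behind \eqref{eq:tight} is treated in the same way: take groups of size $2(n+1)!$, and let $A_j$ reject a fraction $1/(2(n_j+1))$ of group $j$, again among unseen points.
\end{remark}

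\section{Proof of Theorem~\ref{thm:select}}\label{F}

Let $Z=[-2,2]^k$ and $L=m^2$. Put $L_t=(1-\kappa)^tL$, and let $J$ be the least integer with $L_J<1$. Then $J=O(\log m)$, and $R=\kappa^J$ satisfies $1/R=m^{O(1)}$.

\subsection{Avoiding a List}

\begin{lemma}\label{lem:avoid}
Let $V$ be a finite family of points of $\mathbb R^k$. There is a procedure that takes weights $w\in[0,1]^V$ with $\sum_vw_v\le L$, makes at most $J$ queries to $f$, and either finds a solution or returns a point $z(w)\in Z$. Call $w$ \emph{regular} in the second case. For regular $w$ and $w'$:
\begin{enumerate}
\item[(1)] every $v$ with $w_v=1$ satisfies $\|v-z(w)\|>2R$;
\item[(2)] $\|z(w)-z(w')\|\le(26\beta)^J\|w-w'\|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi(x)=\clip(3-\|x\|)$ and $g(x)=\phi(x)x$. Then $\|g\|\le3$, and $g$ is $4$-Lipschitz. Start from $z_0=0$, and write $x_{t,v}=(v-z_t)/\kappa^t$. For $t=0,\dots,J-1$, compute
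\[
\bar u_t=\frac1{L_t}\sum_vw_v\,g(x_{t,v}),
\]
and let $u_t$ be its coordinatewise projection onto $[-1,1]^k$. Query $f(u_t)$, and stop if $u_t$ is a solution. Otherwise set $z_{t+1}=z_t+\kappa^tf(u_t)$. Return $z_J$, which lies in $Z$ because $\sum_t\kappa^t\le2$.

\emph{Proof of (1).} Let $w$ be regular and $M_t=\sum_vw_v\phi(x_{t,v})$. Since $x_{t,v}=f(u_t)+\kappa x_{t+1,v}$ and $\kappa\le1/3$,
\begin{equation}\label{eq:nest}
\phi(x_{t+1,v})>0\quad\Longrightarrow\quad\|x_{t,v}-f(u_t)\|\le3\kappa\ \text{ and }\ \phi(x_{t,v})=1 .
\end{equation}
In particular $\phi(x_{t+1,v})\le\phi(x_{t,v})$ for every $v$. We claim that $M_t\le L_t$ for all $t$. This holds for $t=0$. Suppose that $M_t\le L_t$ but $M_{t+1}>(1-\kappa)L_t$. Split
\[
\bar u_t=\frac1{L_t}\sum_vw_v\phi(x_{t+1,v})\,x_{t,v}
+\frac1{L_t}\sum_vw_v\big(\phi(x_{t,v})-\phi(x_{t+1,v})\big)x_{t,v}.
\]
By \eqref{eq:nest}, the first term is within $3\kappa$ of $(M_{t+1}/L_t)f(u_t)$, and hence within $4\kappa$ of $f(u_t)$. The second term has norm at most $3(M_t-M_{t+1})/L_t\le3\kappa$. Projection onto the cube does not increase the distance to $f(u_t)$. So $\|u_t-f(u_t)\|\le7\kappa$, contrary to regularity. This proves the claim.

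Now $M_J<1$. A point $v$ with $w_v=1$ within distance $2R$ of $z_J$ would contribute $1$ to $M_J$, so there is no such point.

\emph{Proof of (2).} By \eqref{eq:nest} and the claim, regular weights satisfy
\[
\sum_{v:\,\phi(x_{t,v})>0}w_v\le\frac{L_t}{1-\kappa}\le\frac32L_t ;
\]
for $t=0$ this follows from $\sum_vw_v\le L$. Use primes for the run on $w'$. Put $\omega=\|w-w'\|_1$ and $d_t=\|z_t-z_t'\|/\kappa^t$, so that $\|x_{t,v}-x'_{t,v}\|=d_t$. For each $v$,
\[
\|w_vg(x_{t,v})-w_v'g(x'_{t,v})\|\le\min\{w_v,w_v'\}\,\|g(x_{t,v})-g(x'_{t,v})\|+3|w_v-w_v'| .
\]
The first term on the right vanishes unless $\phi(x_{t,v})>0$ or $\phi(x'_{t,v})>0$. Its sum over $v$ is therefore at most $3L_t\cdot4d_t$. Since $L_t\ge1$ for $t<J$, we get $\|u_t-u_t'\|\le12d_t+3\omega$. Hence
\[
d_{t+1}\le\frac{d_t+\beta(12d_t+3\omega)}\kappa\le\frac{13\beta}\kappa(d_t+\omega).
\]
As $d_0=0$, induction gives $d_J\le(26\beta/\kappa)^J\omega$, which is (2).
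\end{proof}

\subsection{Attaching Groups to Points}

We use the classical shifted grids of dimension theory \cite{ostrand}. Fix a side length $\ell$ and an integer $p>k$. For $i\in[p]$, the \emph{walls} of grid $i$ are the points of $\mathbb R^k$ with some coordinate in $\ell(i/p+\mathbb Z)$. Its \emph{cells} are the open cubes between the walls. Define
\[
\mathrm{depth}_i(z)=\min\Big\{1,\ \frac{2p}\ell\,\mathrm{dist}(z,\text{walls of grid }i)\Big\}.
\]
The \emph{core} of a cell is its set of points of depth $1$. Distinct cores of one grid are at distance at least $\ell/p$. A real number is at distance less than $\ell/(2p)$ from at most one multiple of $\ell/p$. So each coordinate of $z$ makes the depth smaller than $1$ in at most one grid, and $z$ lies in a core of at least $p-k$ grids.

We take two such systems. The \emph{coarse} one has $\ell=R$ and $p=k+1$. The \emph{fine} one has $\ell=\sigma:=R/m$ and $p=D$. We keep only the cells that meet $Z$. The \emph{signature} of $z\in Z$ is the set of fine cells whose cores contain $z$. The next lemma is the usual random construction of a disperser \cite{sipser}, adapted to signatures.

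\begin{lemma}\label{lem:colour}
If $c_1$ is large enough, the fine cells can be coloured by $[m]$ so that the following holds for every $H\subseteq[m]$ with $|H|\le m/4$. There are no $m$ points of $Z$, pairwise at distance at least $\sigma$, whose signatures use only colours in $H$.
\end{lemma}

\begin{proof}
A signature is determined by the position of each coordinate relative to the multiples of $\sigma/(2D)$. There are therefore at most $(20m/\sigma)^k$ signatures. Since $1/\sigma=m^{O(1)}$, a large constant $c_1$ ensures
\[
(20m/\sigma)^k\,4^{-(D-k)}\le1/4 .
\]
Colour the cells independently and uniformly. Points at distance at least $\sigma$ share no fine cell, so they have disjoint signatures. For fixed $H$ and $m$ fixed disjoint signatures, all colours lie in $H$ with probability at most $4^{-(D-k)m}$. A union bound over $H$ and the signatures gives a failure probability of at most $2^m4^{-m}<1$.
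\end{proof}

Fix such a colouring. It does not depend on $f$.

\subsection{The Selection}

For $z\in Z$ and $\lambda\in\Delta_m$, let
\[
\psi(z,\lambda)=\min\big\{\clip(m\lambda_s-4):\ s\text{ is a colour in the signature of }z\big\}.
\]
Let $V$ contain one representative point $v$ for each coarse core that meets $Z$. Let $w_v(\lambda)$ be the maximum of $\psi(z,\lambda)$ over the points $z\in Z$ of that core. The maximum exists because there are finitely many signatures.

The set $H=\{s:\lambda_s>4/m\}$ has at most $m/4$ elements. If $w_v(\lambda)>0$, the core of $v$ contains a point of $Z$ whose signature is coloured within $H$. Cores of one coarse grid are at distance at least $R/(k+1)\ge\sigma$. By Lemma~\ref{lem:colour}, fewer than $m$ of them have positive weight. So $w(\lambda)$ has at most $(k+1)m\le L$ nonzero entries. Each entry is $m$-Lipschitz in $\lambda$, and hence
\[
\|w(\lambda)-w(\lambda')\|_1\le2m^3\|\lambda-\lambda'\| .
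\]

Apply Lemma~\ref{lem:avoid}. On the set of $\lambda$ for which $w(\lambda)$ is regular, the map $\zeta(\lambda)=z(w(\lambda))$ is Lipschitz with constant $\Lambda_0=2m^3(26\beta)^J=m^{O(1)}$. Extend each coordinate of $\zeta$ to $\Delta_m$ with the same constant by McShane's formula, and project onto $Z$. If no $w(\lambda)$ is regular, take $\zeta=0$.

Let $e_{i,s}(z)$ equal $\mathrm{depth}_i(z)$ when $z$ lies in a cell of fine grid $i$ with colour $s$, and $0$ otherwise. Define
\[
y_{i,s}(\lambda)=e_{i,s}(\zeta(\lambda))\cdot\clip(6-m\lambda_s).
\]

\emph{Property (a).} The depth vanishes on the walls, so $e_{i,s}$ is $(2D/\sigma)$-Lipschitz. We may take $\Lambda=2D\Lambda_0/\sigma+m=m^{O(1)}$.

\emph{Property (b).} The point $\zeta(\lambda)$ lies in at most one cell of grid $i$. The second factor vanishes when $\lambda_s\ge6/m$.

\emph{Property (c).} Computing $w(\lambda)$ needs no query. Run the procedure of Lemma~\ref{lem:avoid}, which makes at most $J$ queries. If it finds no solution, it returns $z=\zeta(\lambda)$, and this determines all the $y_{i,s}(\lambda)$.

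In that case $z$ lies in some coarse core, whose representative $v$ is within distance $R$ of $z$. Lemma~\ref{lem:avoid}(1) gives $w_v(\lambda)<1$, and so $\psi(z,\lambda)<1$. Thus $z$ lies in the core of a cell of some fine grid $i$ whose colour $s$ has $\lambda_s<5/m$. Both factors of $y_{i,s}(\lambda)$ then equal $1$. \qed

\end{document}
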